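\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{levy}{L\'evy's Theorem}

\title{Convergence of Thompson Sampling by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling plays an independent draw from the posterior distribution of the optimal action. Kalkanl\i{} and \"Ozg\"ur showed that, on a countable action set, this distribution almost surely concentrates on the optimal action whenever the Bayesian regret is sub-linear. We give a short proof of their theorem in its full generality. By symmetry, half of the probability of missing the optimal action comes from playing an action of smaller index. There are finitely many such actions and all are strictly sub-optimal, so Markov's inequality controls this probability through the regret. This estimate replaces both the main lemma and the induction of the original proof, and it also gives a finite-time bound.
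\end{abstract}

\section{Introduction}

An agent facing a multi-armed bandit must learn from noisy rewards which action is best, while losing as little reward as possible along the way. Thompson \cite{ts} suggested playing each action with the posterior probability that it is the best one. Most guarantees for this policy concern its regret. Russo and Van Roy \cite{rv14,rv16} bounded the Bayesian regret in many models, using the fact that the played action and the optimal action are independent and identically distributed given the past. Kalkanl\i{} and \"Ozg\"ur \cite{ko20} then showed that small regret forces the agent to find the optimal action. If the action set is countable and the Bayesian regret is sub-linear, then both the probability and the frequency of playing that action tend to one almost surely. Their theorem allows arbitrary priors, ties, and arbitrarily small gaps between actions.

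In this paper, we ask how directly this theorem can be proved. The only earlier proof we know is that of \cite{ko20}. It first establishes a lemma about the limiting posterior mass of each action, by combining martingale convergence, dominated convergence and Ces\`aro means. It then identifies the limiting posterior by induction over the actions. We work at a single time step, and bound the probability of a wrong action in three lines. Neither the lemma nor the induction is needed, and no limit in time is exchanged with an expectation.

The ingredients are familiar. Splitting the disagreement of two posterior draws into two equally likely halves is also a step in the work of Sellke and Valiant \cite{sv26}. They use a different ordering, in order to compare the mistakes of Thompson sampling with those of other policies when the arms are independent. Passing from a good estimator to a consistent posterior is Doob's idea \cite{doob}. What we add is the observation that, under the tie-breaking order, one of the two halves is controlled by the regret through a single positive random gap.

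\section{Problem Setup}

\subsection{The Multi-Armed Bandit Problem}

We use the model of \cite{ko20}. The action set $\A=\{a_1,a_2,\dots\}$ is finite or countably infinite, and we write $a_i<a_j$ when $i<j$. Action $a$ has reward $Y_{a,t}=g(\theta^*,a,W_t)$ at time $t\geq1$, where the parameter $\theta^*$ and the noise variables $W_1,W_2,\dots$ are independent. All maps are measurable, and there is a real-valued function $f$ such that, for all $t$ and $a$,
\begin{equation}\label{model}
\Ex\Big[\sup_{b\in\A}|Y_{b,t}|\Big]<\infty
\qquad\text{and}\qquad
\Ex[Y_{a,t}|\theta^*]=f(\theta^*,a)\quad\text{almost surely (a.s.).}
\end{equation}
As in \cite{ko20}, the maximum of $f(\theta^*,\cdot)$ is attained, and the optimal action $A^*=A^*(\theta^*)$ is the \emph{first} maximizer. Hence the gap $\Delta(a)=f(\theta^*,A^*)-f(\theta^*,a)$ satisfies
\begin{equation}\label{gap}
\Delta(a)\geq0\ \text{ for all }a,
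\qquad
\Delta(a)>0\ \text{ for }a<A^*.
\end{equation}

At time $t$ the agent plays $A_t$ and sees $Y_{A_t,t}$. Let $\Hp_t$ be the $\sigma$-field generated by the first $t$ actions and observed rewards, and let $\Hp_\infty=\sigma(\bigcup_t\Hp_t)$. The agent is causal, so $W_t$ is independent of $(\theta^*,A_t)$. The Bayesian regret of step $t$ therefore has the usual form
\begin{equation}\label{regret}
r_t:=\Ex[Y_{A^*,t}-Y_{A_t,t}]=\Ex[\Delta(A_t)].
\end{equation}
Indeed, $\Ex[Y_{a,t}|\theta^*,A_t]=f(\theta^*,a)$ for each $a$. Both $A^*$ and $A_t$ are functions of $(\theta^*,A_t)$, and summing over their values, as the integrability in \eqref{model} permits, gives \eqref{regret}. We write $R_T=r_1+\dots+r_T$.

\subsection{Thompson Sampling}

Given $\Hp_{t-1}$, Thompson sampling draws $A_t$ independently of $\theta^*$, with distribution
\begin{equation}\label{match}
\Prob(A_t\in B|\Hp_{t-1})=\Prob(A^*\in B|\Hp_{t-1}),\qquad B\subseteq\A.
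\end{equation}
Thus, for all $a,b\in\A$,
\begin{equation}\label{sym}
\Prob(A_t=a,A^*=b)
=\Ex\big[\Prob(A^*=a|\Hp_{t-1})\Prob(A^*=b|\Hp_{t-1})\big]
=\Prob(A_t=b,A^*=a).
\end{equation}
We quote one textbook result, which is also used in \cite{ko20}.

\begin{levy}[{\cite[Theorem 4.6.8]{d19}}]
For every integrable random variable $X$, the sequence $\Ex[X|\Hp_t]$ converges almost surely to $\Ex[X|\Hp_\infty]$.
\end{levy}

Write $I_B$ for the indicator function of $B$. Taking $X=I_B(A^*)$ and using \eqref{match}, we get
\begin{equation}\label{limit}
\lim_{t\to\infty}\Prob(A_t\in B|\Hp_{t-1})=\Prob(A^*\in B|\Hp_\infty)\quad\text{a.s.}
\end{equation}
This holds whether or not the agent learns anything. The task is to identify the limit.

\subsection{Consistent Estimator for $A^*$}

An $\Hp_T$-adapted sequence is a strongly consistent estimator of $I_B(A^*)$ if it converges to $I_B(A^*)$ almost surely. The estimator proposed in \cite{ko20} is the frequency $N_{B,T}/T$, where $N_{B,T}=\sum_{t=1}^TI_B(A_t)$.

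\section{Main Results}

Throughout, the agent uses Thompson sampling. The first three statements below are the results of \cite{ko20}, with the same numbering. The main one is Theorem \ref{main}.

\begin{theorem}\label{freq}
For every $B\subseteq\A$,
\[
\lim_{T\to\infty}\frac{N_{B,T}}{T}=\Prob(A^*\in B|\Hp_\infty)\quad\text{a.s.}
\]
\end{theorem}

This is a law of large numbers, needed only for Corollary \ref{cor}. Section \ref{pf1} proves it by a second-moment computation, in place of the conditional Borel--Cantelli theorem and the two cases used in \cite{ko20}.

\begin{theorem}\label{main}
If $R_T/T\to0$, then for every $B\subseteq\A$,
\begin{equation}\label{m1}
\Prob(A^*\in B|\Hp_\infty)=I_B(A^*)\quad\text{a.s.}
\end{equation}
and
\begin{equation}\label{m2}
\lim_{t\to\infty}\Prob(A_t\in B|\Hp_{t-1})=I_B(A^*)\quad\text{a.s.}
\end{equation}
\end{theorem}

Section \ref{pf2} contains the proof. The obstacle is that a wrong action may cost nothing: actions after $A^*$ can tie with it, or have gaps that accumulate at zero. Any proof must therefore use the rule for breaking ties. For example, take two actions whose rewards are always zero, let $\theta^*$ be uniform on $\{1,2\}$, and depart from the rule by calling $a_{\theta^*}$ optimal. The regret vanishes, yet the posterior stays uniform forever. Under the rule, the finitely many actions before $A^*$ all have a positive cost, and the symmetry \eqref{sym} lets us ignore the actions after it.

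\begin{corollary}\label{cor}
If $R_T/T\to0$, then $N_{B,T}/T\to I_B(A^*)$ a.s. for every $B\subseteq\A$.
\end{corollary}
\begin{proof}
Substitute \eqref{m1} into Theorem \ref{freq}.
\end{proof}

The proof of Theorem \ref{main} measures the cost of the earlier actions by the one-sided gap
\begin{equation}\label{delta}
\delta=\min_{a<A^*}\Delta(a),\qquad\text{with $\delta=\infty$ if $A^*=a_1$.}
\end{equation}
This is a function of $\theta^*$ alone, so its distribution is fixed by the prior. As a by-product, we obtain a finite-time form of \eqref{m2}.

\begin{proposition}\label{rate}
For all $B\subseteq\A$, $T\geq1$, $\epsilon>0$ and $0<\eta<1$,
\[
\Prob\Big(\sup_{t>T}\big|\Prob(A_t\in B|\Hp_{t-1})-I_B(A^*)\big|>\eta\Big)
\leq\frac{2}{\eta}\Big(\Prob(\delta<\epsilon)+\frac{R_T}{\epsilon T}\Big).
\]
\end{proposition}

The proposition is proved in Section \ref{pf3}, and the other results do not depend on it. When $R_T/T\to0$, letting $T\to\infty$ and then $\epsilon\to0$ recovers \eqref{m2}. So even L\'evy's theorem can be removed from the proof of Theorem \ref{main}.

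\section{Conclusion}

A Thompson sampling agent is as likely to play before the optimal action as after it, and playing before it always costs at least $\delta>0$. These two facts turn small regret into a small probability of error. The convergence theorem of Kalkanl\i{} and \"Ozg\"ur follows, together with a bound on the speed of convergence in terms of the regret and the prior.

\section{Proofs}

\subsection{Proof of Theorem \ref{freq}}\label{pf1}

We follow Rajchman's classical proof of the strong law for uncorrelated variables (see \cite[Section 5.1]{chung}). Let $D_t=I_B(A_t)-\Prob(A_t\in B|\Hp_{t-1})$ and $S_T=D_1+\dots+D_T$. Each $D_t$ is $\Hp_t$-measurable, with $|D_t|\leq1$ and $\Ex[D_t|\Hp_{t-1}]=0$. The $D_t$ are therefore orthogonal, and $\Ex[S_T^2]\leq T$. It follows that $\sum_k(S_{k^2}/k^2)^2$ has finite mean, so $S_{k^2}/k^2\to0$ a.s. For $k^2\leq T<(k+1)^2$ we have $|S_T|\leq|S_{k^2}|+2k$, and hence
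\[
\frac{N_{B,T}}{T}-\frac1T\sum_{t=1}^T\Prob(A_t\in B|\Hp_{t-1})=\frac{S_T}{T}\to0\quad\text{a.s.}
\]
By \eqref{limit}, the subtracted average tends a.s. to $\Prob(A^*\in B|\Hp_\infty)$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf2}

By \eqref{gap}, the gap $\delta$ in \eqref{delta} is a minimum of finitely many positive numbers, so $\delta>0$. For every $t\geq1$ and $\epsilon>0$,
\begin{align}
\Prob(A_t\neq A^*)&=2\Prob(A_t<A^*)\label{k1}\\
&\leq2\Prob(\Delta(A_t)\geq\delta)\label{k2}\\
&\leq2\Prob(\delta<\epsilon)+2r_t/\epsilon.\label{k3}
\end{align}
Here \eqref{k1} is the symmetry \eqref{sym}, and \eqref{k2} is the definition of $\delta$. For \eqref{k3}, note that $\Delta(A_t)\geq\delta$ forces $\delta<\epsilon$ or $\Delta(A_t)\geq\epsilon$, and apply Markov's inequality with \eqref{regret}.

Sub-linear regret gives $\inf_tr_t=0$. Taking the infimum over $t$ and then letting $\epsilon\to0$, we find $\inf_t\Prob(A_t\neq A^*)=0$. Each $I_B(A_t)$ is $\Hp_\infty$-measurable, and conditional expectation minimizes mean squared error, so
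\[
\Ex\big[(I_B(A^*)-\Prob(A^*\in B|\Hp_\infty))^2\big]
\leq\inf_t\Ex\big[(I_B(A^*)-I_B(A_t))^2\big]
\leq\inf_t\Prob(A_t\neq A^*)=0.
\]
This proves \eqref{m1}, and \eqref{limit} turns it into \eqref{m2}. \qed

\subsection{Proof of Proposition \ref{rate}}\label{pf3}

We use the first-passage argument behind the maximal inequality of Ville and Doob. Choose $s\leq T$ with $r_s\leq R_T/T$. Let $E=\{A_s\neq A^*\}$ and $q_t=\Prob(E|\Hp_{t-1})$. For $t>T$ the action $A_s$ is $\Hp_{t-1}$-measurable, so \eqref{match} gives
\[
\big|\Prob(A_t\in B|\Hp_{t-1})-I_B(A_s)\big|
=\big|\Ex[I_B(A^*)-I_B(A_s)|\Hp_{t-1}]\big|\leq q_t\quad\text{a.s.}
\]
Up to a null set, the event in the proposition is thus contained in $E\cup F$, where $F$ is the event that $q_t>\eta$ for some $t>T$.

Let $F_t\in\Hp_{t-1}$ be the event that $t$ is the first such time. Integrating $q_t$ over $F_t$ gives $\eta\Prob(F_t)\leq\Prob(E\cap F_t)$, and summing over $t$ gives $\eta\Prob(F)\leq\Prob(E\cap F)$. Therefore
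\[
\Prob(E\cup F)=\Prob(E\setminus F)+\Prob(F)\leq\Prob(E)/\eta.
\]
Finally, bound $\Prob(E)$ by \eqref{k1}--\eqref{k3} at time $s$. These steps hold with no assumption on the regret. \qed

\end{document}
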